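\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Proj}{\mathcal{P}_{\mathcal{X}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Optimal Anytime Bounds for\\ Online Convex Optimization with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the anytime guarantee of Sarkar and Sinha for online convex optimization with adversarial constraints: without knowing the horizon and without restarts, a first-order policy can keep its regret $O(\sqrt t)$ and its cumulative constraint violation $\tilde O(\sqrt t)$ at every round $t$. Our proof is the textbook analysis of online gradient descent, applied to a policy whose step size shrinks with the accumulated \emph{squared} violation. It needs no surrogate costs, adaptive regret bound or time-varying Lyapunov functions. Both of our bounds are smaller than the original ones for every $t\ge1$, and the violation improves from $O(\sqrt t(\log t)^{3/2}\log\log t)$ to $O(\sqrt{t\log t})$. A separate example shows that this order is the best possible among dimension-free bounds.
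\end{abstract}

\section{Introduction}
In Constrained Online Convex Optimization (COCO), a learner repeatedly commits to an action and is then shown a convex cost function and a convex constraint function. It is judged by its regret against the best fixed feasible action and by its cumulative constraint violation (CCV). For a known horizon $T$, \citet{sinha2024} obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV. \citet[Theorem 4.2]{sarkar2025} removed the need to know $T$. For $G$-Lipschitz functions on a set of diameter $D$, they gave a policy that never restarts and satisfies, for all $t\ge1$,
\begin{equation}\label{eq:target}
\begin{aligned}
\Reg_t&\le 2GD(\sqrt t+1),\\
\CCV_t&\le 8GD\sqrt t\,\sqrt{\log t+1}\,\bigl(\log(\log t+1)+1\bigr)\log 4t .
\end{aligned}
\end{equation}

Their proof has several interlocking parts. The violation is tracked by Lyapunov functions $e^{\lambda_tx}-1$ that change on every round, and the queue fed to them is rescaled to keep the potential monotone. The derivatives of these functions define surrogate costs with growing gradients, which call for the adaptive regret bound of \textsf{AdaGrad}. To absorb that bound, $\{\lambda_t\}$ is made square-summable, which produces the iterated logarithms. It is natural to ask how much of this the guarantee requires.

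We show that none of these parts is needed. We run projected gradient descent on the costs and add a small Polyak step toward the current constraint. With $G=D=1$, the step size for the cost is
\[
\eta_t=\frac1{2\sqrt t+e^{Q(t)}},\qquad Q(t)=\frac14\sum_{\tau=1}^t v_\tau^2,
\]
where $v_\tau$ is the violation on round $\tau$. Expanding one squared distance and summing gives
\[
2\,\Reg_t+e^{Q(t)}\le4\sqrt t+2,
\]
and both bounds follow from this inequality.

Our contributions are as follows.
\begin{itemize}
\item We prove the guarantee \eqref{eq:target} from first principles, under the same assumptions and with the same feedback (Section~\ref{sec:main}). The simplification comes from using a simpler policy. For completeness, Appendix~\ref{app:original} also verifies \eqref{eq:target} for the original policy, by a condensed form of the original argument.
\item The new proof gives more at no extra cost: the squared violations sum to $O(\log t)$, and hence $\CCV_t=O(\sqrt{t\log t})$.
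\item We show that a dimension-free CCV bound of smaller order is incompatible with $O(\sqrt t)$ regret (Section~\ref{sec:lower}). This is not used in the main proof.
\end{itemize}

\section{Related Works}
\citet{mannor2009} showed that regret and violation cannot both be sublinear if the benchmark has to meet adversarial constraints only on average. The usual benchmark is therefore feasible on every round. Sublinear bounds were obtained by \citet{mahdavi2012} for a fixed constraint, and \citet{guo2022} reached $O(\sqrt T)$ regret with $O(T^{3/4})$ CCV for adversarial ones. \citet{sinha2024} brought the CCV down to $O(\sqrt T\log T)$ by combining an exponential Lyapunov function with \textsf{AdaGrad} \citep{duchi2011}. The dimension-free anytime results with $\tilde O(\sqrt t)$ CCV that we know of all build on that combination. One can restart it with the doubling trick, rescale the queue as in \citet{sarkar2025} and \citet{yeh2026}, or regularize the queue as in \citet{yu2026}, who also treat stochastic constraints. Geometric methods remove the logarithm altogether, but their constants grow with the dimension and they work with the intersection of all past constraints; see \citet{sarkar2026} and the references there.

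The closest algorithms to ours were designed for a fixed constraint. A subgradient step proportional to the violation goes back to \citet{polyak1969}. It was combined with a step on the objective by \citet{nedic2011}, and in the online setting by \citet{hutchinson2025}. Both the form of our update and the squared-violation metric appear in \citet{yuan2018}, whose predetermined step size gives $O(\sqrt T)$ regret and $O(\sqrt T)$ squared violation. Our summation is that of \citet{zinkevich2003}. From \citet{sinha2024} we take the idea of bounding the sum of the regret and an exponential potential, and then using the trivial lower bound on the regret. To our knowledge, what is new is to put the exponential of the squared violation into the step size.

\section{Problem formulation}
Let $\X$ be a non-empty closed convex subset of a Euclidean space, with finite diameter $D>0$. On round $t\ge1$ the learner plays $x_t\in\X$. An adversary who has seen $x_t$ then selects convex $G$-Lipschitz functions $f_t,g_t:\X\to\mathbb R$, where $G>0$. The learner knows $G$ and $D$. It observes $g_t(x_t)$ and subgradients $\nabla f_t(x_t)$, $\nabla g_t(x_t)$ of norm at most $G$. As in \citet{sarkar2025}, the set
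\[
\X^\star=\{x\in\X: g_t(x)\le0\text{ for all }t\ge1\}
\]
is assumed to be non-empty. We write $v_t=\max(0,g_t(x_t))$ and define
\[
\Reg_t(x^\star)=\sum_{\tau=1}^t\bigl(f_\tau(x_\tau)-f_\tau(x^\star)\bigr),\qquad
\Reg_t=\sup_{x^\star\in\X^\star}\Reg_t(x^\star),\qquad
\CCV_t=\sum_{\tau=1}^tv_\tau .
\]
The Euclidean projection onto $\X$ is denoted by $\Proj$. Logarithms are natural.

\section{Anytime Bounds on Regret and Constraint Violation}\label{sec:main}

\subsection{Technical Overview}
The usual regret bound for gradient descent is of order $1/\eta_t+\sum_{\tau\le t}\eta_\tau$. A Polyak step on a violated constraint reduces the squared distance to every feasible point by an amount of order $v_\tau^2$. In the regret bound, this appears as a credit of order $v_\tau^2/\eta_\tau$. The credit is proportional to $1/\eta_\tau$, so it pays for a \emph{relative} increase of order $v_\tau^2$ in $1/\eta_\tau$. We can therefore add $e^{Q(t)}$ to $1/\eta_t$ and still have a credit of order $e^{Q(t)}$ left over. Since the regret is at least $-t$, this forces $Q(t)=O(\log t)$.

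The rate in the exponent is an absolute constant, so there is nothing to tune to the horizon. The factor $\sqrt t$ in the CCV enters only at the end, through the Cauchy--Schwarz inequality.

\subsection{Preliminaries: Two Telescoping Sums}
Let $\eta_1\ge\eta_2\ge\dots>0$ and $d_1,d_2,\ldots\in[0,1]$. With the convention $1/\eta_0=0$,
\begin{equation}\label{eq:abel}
\sum_{\tau=1}^t\frac{d_\tau-d_{\tau+1}}{\eta_\tau}
=\sum_{\tau=1}^td_\tau\Bigl(\frac1{\eta_\tau}-\frac1{\eta_{\tau-1}}\Bigr)-\frac{d_{t+1}}{\eta_t}
\le\frac1{\eta_t}.
\end{equation}
Also, $e^b(b-a)\ge e^b-e^a$ by convexity. Hence every real sequence with $q_0=0$ satisfies
\begin{equation}\label{eq:exp}
\sum_{\tau=1}^te^{q_\tau}(q_\tau-q_{\tau-1})\ge e^{q_t}-1 .
\end{equation}

\subsection{Design and Analysis of the Policy}

\paragraph{Pre-processing:} Replace $\X$ by $\X/D$, and each cost or constraint function $h$ by $x\mapsto h(Dx)/(GD)$. We may thus assume $G=D=1$. Regret and violation in the original units are $GD$ times their rescaled values.

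\begin{algorithm}[ht]
\caption{Anytime gradient descent for COCO (after pre-processing)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} any $x_1\in\X$, and $Q(0)=0$.
\FOR{$t=1,2,\ldots$}
\STATE Play $x_t$. Observe $v_t=\max(0,g_t(x_t))$, $\nabla f_t(x_t)$ and $\nabla g_t(x_t)$.
\STATE Set $Q(t)=Q(t-1)+v_t^2/4$ and $\eta_t=1/\bigl(2\sqrt t+e^{Q(t)}\bigr)$.
\STATE Set $x_{t+1}=\Proj\bigl(x_t-\eta_t\nabla f_t(x_t)-\tfrac12v_t\nabla g_t(x_t)\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{The One-Step Inequality}
Run Algorithm~\ref{alg:main} and fix $x^\star\in\X^\star$. Put $d_\tau=\|x_\tau-x^\star\|^2\in[0,1]$ and $r_\tau=f_\tau(x_\tau)-f_\tau(x^\star)\in[-1,1]$. By convexity and $g_\tau(x^\star)\le0$,
\[
\ip{\nabla f_\tau(x_\tau)}{x_\tau-x^\star}\ge r_\tau,\qquad
v_\tau\ip{\nabla g_\tau(x_\tau)}{x_\tau-x^\star}\ge v_\tau\, g_\tau(x_\tau)=v_\tau^2 .
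\]
The step before projection has length at most $\eta_\tau+v_\tau/2$, and projecting does not increase the distance to $x^\star$. Expanding the square therefore gives
\[
d_{\tau+1}\le d_\tau-2\eta_\tau r_\tau-v_\tau^2+(\eta_\tau+v_\tau/2)^2 .
\]
We use $(\eta_\tau+v_\tau/2)^2\le2\eta_\tau^2+v_\tau^2/2$ and divide by $\eta_\tau$:
\begin{equation}\label{eq:step}
2r_\tau+\frac{v_\tau^2}{2\eta_\tau}\le\frac{d_\tau-d_{\tau+1}}{\eta_\tau}+2\eta_\tau .
\end{equation}

\subsubsection{The Regret Decomposition Inequality}
Sum \eqref{eq:step} over $1\le\tau\le t$. The step sizes decrease because $Q$ is non-decreasing. By \eqref{eq:abel}, the right-hand sides sum to at most
\[
\frac1{\eta_t}+\sum_{\tau=1}^t\frac1{\sqrt\tau}\le e^{Q(t)}+4\sqrt t .
\]
On the left, $1/\eta_\tau\ge e^{Q(\tau)}$ and \eqref{eq:exp} give
\[
\sum_{\tau=1}^t\frac{v_\tau^2}{2\eta_\tau}\ge2\sum_{\tau=1}^te^{Q(\tau)}\bigl(Q(\tau)-Q(\tau-1)\bigr)\ge2e^{Q(t)}-2 .
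\]
Consequently,
\begin{equation}\label{eq:key}
2\,\Reg_t(x^\star)+e^{Q(t)}\le4\sqrt t+2 .
\end{equation}
Since $e^{Q(t)}\ge1$, we get $\Reg_t(x^\star)\le2\sqrt t+\frac12$ for every $x^\star\in\X^\star$. Since $\Reg_t(x^\star)\ge-t$, we also get $e^{Q(t)}\le2t+4\sqrt t+2\le8t$. Thus $\sum_{\tau\le t}v_\tau^2=4Q(t)\le4\log8t$, and Cauchy--Schwarz gives $\CCV_t\le2\sqrt{t\log8t}$. Returning to the original units, we have proved the following.

\begin{theorem}\label{thm:main}
Against every adversary that chooses convex $G$-Lipschitz costs and constraints with $\X^\star\ne\emptyset$, Algorithm~\ref{alg:main} satisfies, simultaneously for all $t\ge1$,
\[
\Reg_t\le GD\Bigl(2\sqrt t+\frac12\Bigr),\qquad
\sum_{\tau=1}^tv_\tau^2\le4G^2D^2\log8t,\qquad
\CCV_t\le2GD\sqrt{t\log8t}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} implies \eqref{eq:target}, with its constants, for every $t\ge1$. This is immediate for the regret. For the CCV, we have $\log8t\le3(\log t+1)$ and $2\sqrt3<8$, while the last two factors in \eqref{eq:target} are at least $1$. Like the policy of \citet{sarkar2025}, Algorithm~\ref{alg:main} is deterministic, uses no horizon and never restarts. Each round takes one constraint value, two subgradients and one projection onto $\X$.
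\end{remark}

\begin{remark}
The expansion of $\|x_{\tau+1}-x^\star\|^2$ and the sum \eqref{eq:abel} also occur in the earlier proofs, inside the \textsf{AdaGrad} bound that they invoke. Those proofs add a reduction from COCO on top of that bound. Here the only addition to the analysis of unconstrained gradient descent is the term $v_\tau^2/(2\eta_\tau)$ in \eqref{eq:step}, which is summed by \eqref{eq:exp}.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}
\citet{sinha2024} proved an $\Omega(\sqrt T)$ lower bound on the CCV in high dimension. The next result shows that the further factor $\sqrt{\log t}$ in Theorem~\ref{thm:main} cannot be removed by a better policy or a longer proof.

\begin{theorem}\label{thm:lower}
Let $C>0$, and let $K\ge1$ be any integer with $5^K\ge C\sqrt K$. Put $T=K5^{4K}$ and let $\X$ be the unit ball of $\mathbb R^{K+T}$. There is an adversary, using linear $1$-Lipschitz costs and constraints with $0\in\X^\star$, against which every run of every policy satisfies
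\[
\Reg_t>C\sqrt t\ \text{ for some }t\le T,\qquad\text{or}\qquad\CCV_T\ge\frac1{16}\sqrt{T\log T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The adversary plays $K=\Theta(\log T)$ phases, each forcing a violation of order $\sqrt{T/K}$. The costs grow geometrically, so negative regret saved in earlier phases cannot pay for ignoring the current one. A similar geometric accounting is used by \citet[Theorem 4.4]{sarkar2026} to bound from below the movement through nested feasible sets. The dimension has to grow with $T$, since that paper achieves $O(\sqrt T)$ regret and CCV in each fixed dimension.

\section{Conclusion}
The anytime guarantee for COCO follows from the standard analysis of gradient descent once the step size responds to the squared violation. The single inequality \eqref{eq:key} yields $O(\sqrt t)$ regret and $O(\sqrt{t\log t})$ CCV, and the latter order is optimal among dimension-free bounds. We have considered static regret only. The dynamic and optimistic extensions in \citet{sarkar2025} are separate results and are not treated here.

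\appendix

\section{The Policy of Sarkar and Sinha}\label{app:original}
Theorem 4.2 of \citet{sarkar2025} states \eqref{eq:target} for their Algorithm 2. We verify that form here. The argument is theirs, condensed, and Theorem~\ref{thm:main} does not depend on it.

We work in the original units. Let $\tilde f_t=f_t/(2GD)$, $\tilde g_t=\max(0,g_t)/(2GD)$, $L(s)=\log(\log s+1)+1$, and
\[
\lambda_t=\frac1{4\sqrt{t(\log t+1)}\,L(t)},\qquad
S_t=\sum_{\tau=1}^t\lambda_\tau\tilde g_\tau(x_\tau),\qquad w_t=\lambda_te^{S_t}.
\]
Their queue equals $S_t/\lambda_t$, so their policy is \textsf{AdaGrad} on the costs $\tilde f_t+w_t\tilde g_t$. The subgradients $\nabla_t$ of these costs have norm at most $(1+w_t)/(2D)$. Here \textsf{AdaGrad} is projected subgradient descent with step sizes $D\bigl(2\sum_{\tau\le t}\|\nabla_\tau\|^2\bigr)^{-1/2}$, making no move while this sum is zero. On any sequence of convex costs, its regret up to round $t$ against any point of $\X$ is at most $D\bigl(2\sum_{\tau\le t}\|\nabla_\tau\|^2\bigr)^{1/2}$ \citep[Theorem 4.14]{orabona2019}.

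On $[1,\infty)$, the function $s\mapsto16\lambda_s^2$ is decreasing, equals $1$ at $s=1$, and has antiderivative $-1/L(s)$. Hence $\sum_\tau\lambda_\tau^2\le(1+1)/16=1/8$. Fix $x^\star\in\X^\star$ and put $R=\Reg_t(x^\star)/(2GD)$. We apply \eqref{eq:exp}, then the \textsf{AdaGrad} bound with $\tilde g_\tau(x^\star)=0$, and then the triangle inequality with $w_\tau\le\lambda_\tau e^{S_t}$:
\[
R+e^{S_t}-1\le R+\sum_{\tau=1}^tw_\tau\tilde g_\tau(x_\tau)
\le\Bigl(\frac12\sum_{\tau=1}^t(1+w_\tau)^2\Bigr)^{1/2}
\le\sqrt{t/2}+\frac14e^{S_t}.
\]
Thus $R+\frac34e^{S_t}\le\sqrt{t/2}+1$, which gives the regret bound in \eqref{eq:target}. Since $R\ge-t/2$, it also gives $e^{S_t}\le4t$. As $\lambda_t$ decreases, $\CCV_t\le2GD\,S_t/\lambda_t\le2GD\log(4t)/\lambda_t$, which is the CCV bound in \eqref{eq:target}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $n=5^{4K}$, and split the first $T=Kn$ rounds into consecutive phases $I_1,\dots,I_K$ of length $n$. Let $a_1,\dots,a_K,b_1,\dots,b_T$ be an orthonormal basis, and put $\varepsilon_k=5^{k-K}$. On round $t\in I_k$, the adversary picks $\sigma_t\in\{-1,1\}$ with $\sigma_t\ip{b_t}{x_t}\le0$ and reveals
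\[
f_t(x)=-\varepsilon_k\ip{a_k}{x},\qquad
g_t(x)=\frac1{\sqrt2}\Bigl(\frac{\ip{a_k}{x}}{\sqrt n}-\sigma_t\ip{b_t}{x}\Bigr).
\]
After round $T$ both functions are zero. All these functions are linear and $1$-Lipschitz. Every constraint function vanishes at the origin and at each of the unit vectors
\[
u_k=\frac1{\sqrt2}\Bigl(a_k+\frac1{\sqrt n}\sum_{t\in I_k}\sigma_tb_t\Bigr),\qquad1\le k\le K,
\]
so these points lie in $\X^\star$.

Suppose that $\Reg_t\le C\sqrt t$ for all $t\le T$. Then for every $k$,
\[
\Reg_{kn}(u_k)\le C\sqrt K\,5^{2K}\le5^{3K}\le\varepsilon_kn/5 .
\]
Let $Z_k=\sum_{t\in I_k}\ip{a_k}{x_t}$. On a round of an earlier phase $j<k$, we have $f_t(u_k)=0$ and $f_t(x_t)\ge-\varepsilon_j$. Since $\sum_{j<k}\varepsilon_j\le\varepsilon_k/4$,
\[
\Reg_{kn}(u_k)\ge\varepsilon_k\Bigl(\frac n{\sqrt2}-Z_k\Bigr)-\frac{\varepsilon_kn}4 .
\]
The two estimates give $Z_k\ge\bigl(\frac1{\sqrt2}-\frac14-\frac15\bigr)n\ge n/4$. By the choice of $\sigma_t$, we have $v_t\ge g_t(x_t)\ge\ip{a_k}{x_t}/\sqrt{2n}$ for $t\in I_k$. Therefore
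\[
\CCV_T\ge\sum_{k=1}^K\frac{Z_k}{\sqrt{2n}}\ge\frac{K\sqrt n}{4\sqrt2}=\frac{\sqrt{KT}}{4\sqrt2}\ge\frac1{16}\sqrt{T\log T},
\]
where the last step uses $\log T=\log K+4K\log5\le8K$.\qed

\end{document}
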